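\documentclass{article}
\usepackage{amsmath,amssymb,amsthm,mathtools,enumitem,dsfont}
\usepackage[hidelinks]{hyperref}
\DeclarePairedDelimiter\abs{\lvert}{\rvert}
\DeclareMathOperator{\gap}{gap}
\DeclareMathOperator{\Ent}{Ent}
\DeclareMathOperator{\Var}{Var}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\tr}{tr}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\CLS}{C_{\mathrm{LS}}}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{prop}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{remark}
\newtheorem{remark}{Remark}[section]

\title{On the shape of the nonconvex region in the blessing of dimensionality for sampling}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

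\begin{abstract}
Target measures on~$\R^d$ are considered whose negative logdensities have Hessians bounded by~$L$ and are $m$-strongly convex outside a closed convex set~$K$. Such targets are known to be tractable when~$K$ is a Euclidean ball with radius a small multiple of~$\sqrt d$. It is asked which other sets have this property, and the answer is shown to depend on Gaussian measure and inradius rather than on diameter or volume. Let~$\sigma$ be the largest standard deviation of an isotropic Gaussian with half of its mass in~$K$, let~$r$ be the inradius of~$K$ and fix~$L/m>1$. If~$\sqrt L\sigma\leq 1-\epsilon$, then every such target satisfies a log-Sobolev inequality with a constant independent of~$d$ and~$K$, and its spectral gap is at least~$m$ up to an error exponentially small in~$Lr^2$. If~$\sqrt L\sigma\geq 1+\epsilon$, then the worst relaxation time is exponential in~$Lr^2$, and every algorithm needs a number of evaluations exponential in~$\min(Lr^2,d)$. The main tool is a convex order comparison with the Gaussian whose error is controlled by relative Fisher information.
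\end{abstract}

\section{Introduction}
Let~$\mu(dx)\propto e^{-U(x)}dx$ be a probability measure on~$\R^d$ with~$U\in C^2$. A common way to quantify a failure of logconcavity is to fix~$L\geq m>0$ and a closed set~$K\subset\R^d$, and to assume
\begin{subequations}\label{set}
\begin{align}
D^2U(x)&\geq mI_d & &\forall x\in\R^d\setminus K,\label{set1}\\
\abs{D^2U(x)}&\leq L & &\forall x\in\R^d.\label{set2}
\end{align}
\end{subequations}
Denote~$\kappa=L/m$. If~$K$ is empty, then the Langevin diffusion for~$\mu$ has spectral gap at least~$m$, by the Bakry--\'Emery criterion~\cite{BGL}. Otherwise~$K$ is almost always taken to be a Euclidean ball~$B_R$. Coupling~\cite{CW,Eberle}, bounded perturbation~\cite{Ma} and Lipschitz perturbation~\cite{BP} arguments then give bounds that do not involve~$d$, but deteriorate exponentially in~$LR^2$.

For balls, it is known that a large dimension can remove this deterioration. Monmarch\'e~\cite{Mon} obtains a Wasserstein contraction and a Poincar\'e inequality at high diffusivity, which in the present notation means roughly~$\kappa LR^2\leq cd$. Chak~\cite{Chak} flattens~$U$ on a sublevel set containing the ball and corrects by importance sampling. This gives polynomial complexity if~$\nabla U(0)=0$ and
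\begin{equation}\label{chak}
7\sqrt LR(1+\kappa)^{3/2}\leq\sqrt{d-1},
\end{equation}
and is called there a blessing of dimensionality. The same work proves that, for large~$\kappa$, exponentially many evaluations are needed once~$\sqrt LR\geq208\sqrt{d\ln(1+\kappa)}$; see~\cite{HZ,LRG} for related lower bounds.

These positive results rest on a radial weight function and on the volume of the ball respectively. For a general set~$K$, say a box of parameters or a set of matrices with bounded operator norm, they can be applied to a circumscribed ball, which may be far too large or may not exist. This raises the question of which property of the ball is responsible for the blessing, that is, on which sets convexity of~$U$ may be given up at no cost.

\subsection{Summary of results}
The question is answered here for arbitrary closed convex sets~$K$, which need not be bounded or symmetric. Let~$G$ be a standard Gaussian vector. Define the \textit{Gaussian radius} and the inradius of~$K$ by
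\begin{align*}
\sigma(K)&=\sup\{\sigma\geq0:\PP(b+\sigma G\in K)\geq1/2\textrm{ for some }b\in\R^d\},\\
r(K)&=\sup\{r\geq0:B_r(b)\subset K\textrm{ for some }b\in\R^d\}.
\end{align*}
Assume~$r=r(K)\in(0,\infty)$ and let~$\epsilon\in(0,1/2]$. It is shown that there is a threshold at~$\sqrt L\sigma(K)=1$, whatever the shape of~$K$ and the value of~$\kappa>1$.

Suppose first that~$\sqrt L\sigma(K)\leq1-\epsilon$. Then for every~$U$ satisfying~\eqref{set}, the log-Sobolev constant and the spectral gap of~$\mu$ satisfy
\begin{equation}\label{sum1}
L\CLS(\mu)\leq(e\kappa)^{C\kappa/\epsilon^2},\qquad \gap(\mu)\geq m-Le^{-\epsilon^2Lr^2/96},
\end{equation}
the latter as soon as~$\epsilon^2Lr^2\geq144$. These are Theorem~\ref{lsi} and Corollary~\ref{subc}. The first bound depends on neither~$d$ nor~$K$, and the second approaches the Bakry--\'Emery value as~$Lr^2$ grows. In particular, the unadjusted Langevin algorithm is efficient on~$\mu$ itself and no flattening is required. The bound on the gap extends to unions of exponentially many such sets in arbitrary positions (Theorem~\ref{gapthm}).

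Suppose instead that~$\sqrt L\sigma(K)\geq1+\epsilon$ and~$\kappa\geq1+\epsilon$. Then, with the infimum over all~$U$ satisfying~\eqref{set}, it holds that
\begin{equation}\label{sum2}
\tfrac m2e^{-8\kappa Lr^2}\leq\inf_U\gap(\mu)\leq CLe^{-c\epsilon^4Lr^2},
\end{equation}
and any sampling algorithm needs at least~$\frac25\exp(c\epsilon^4\min(Lr^2,d))-1$ evaluations. These are Proposition~\ref{inrad} and Theorem~\ref{comp}. Above the threshold, the cost is therefore governed by the inradius, in place of the circumradius that appears in the classical bounds. For instance, the critical cube has half-side about~$\sqrt{2\ln(d)/L}$, so that its circumradius is of order~$\sqrt{d\ln(d)/L}$.

The idea behind~\eqref{sum1} is that a potential with~$D^2U\leq LI_d$ cannot confine the diffusion to a convex set that does not already hold a Gaussian of covariance~$L^{-1}I_d$. For a ball this can be read off from the radial drift. For a general set, it is obtained from Theorem~\ref{order}, which says that every measure with small Fisher information relative to~$\mu$ nearly dominates such a Gaussian in the convex order, with an error that is free of the dimension. Convexity of~$K$ cannot be dropped (Section~\ref{noncvx}). The exact width of the critical window is not determined, and the dependence on~$\epsilon$ and~$\kappa$ is not claimed to be optimal.

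Section~\ref{gapsec} contains the comparison inequality and the spectral gap estimate. The counterexamples are constructed in Section~\ref{intr}. Log-Sobolev inequalities and the resulting sampling guarantees are derived in Section~\ref{impl}, and particular sets are discussed in Section~\ref{examples}.

\paragraph*{Notation}
Closed Euclidean balls are written~$B_r(x)$ and~$B_r=B_r(0)$. For a symmetric matrix~$A$, the operator norm is~$\abs A$ and the positive part is~$A_+$. The letters~$c,C$ stand for positive absolute constants. Let~$\cE(f)=\mu(\abs{\nabla f}^2)$ and~$\Ent(h)=\mu(h\ln h)-\mu(h)\ln\mu(h)$. Then~$\gap(\mu)$ and~$\CLS(\mu)$ are the best constants such that, for all bounded Lipschitz~$f$,
\begin{equation*}
\gap(\mu)\Var_\mu(f)\leq\cE(f),\qquad\Ent(f^2)\leq\CLS(\mu)\cE(f).
\end{equation*}
The Langevin diffusion~$dX_t=-\nabla U(X_t)dt+\sqrt2dW_t$ has generator~$\mathcal L$ and semigroup~$P_t$. The facts about~$P_t$ quoted from~\cite{BGL} are stated there for smooth~$U$ and remain valid for~$U\in C^2$ with bounded Hessian. Replacing~$U$ by~$U(\cdot/\sqrt L)$ and~$K$ by~$\sqrt LK$ reduces every statement to the case
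\begin{equation*}
L=1,\qquad m=1/\kappa,
\end{equation*}
which is assumed in all of the proofs.

\section{Spectral gap estimate}\label{gapsec}
The analysis starts from Eldan's stochastic localization~\cite{Eldan}. It is recalled here in its filtering form, see e.g.~\cite{EM}.

\begin{theorem}\label{sl}
Let~$\nu$ be a compactly supported probability measure on~$\R^d$, let~$Y\sim\nu$, let~$W$ be an independent standard Brownian motion and let~$\theta_t=tY+W_t$. The conditional law of~$Y$ given~$(\theta_s)_{s\leq t}$ is~$\nu_t(dx)\propto e^{\theta_t\cdot x-t\abs x^2/2}\nu(dx)$. Its mean~$a_t$ and covariance matrix~$A_t$ satisfy~$da_t=A_td\bar W_t$, where~$\bar W$ is a standard Brownian motion in the filtration of~$\theta$.
\end{theorem}

For a standard Gaussian, one would have~$A_t=(1+t)^{-1}I_d$. The following inequality of Cram\'er--Rao type bounds the amount by which a covariance matrix can fall short of the Gaussian one. It matters that the bound is in the Hilbert--Schmidt norm.

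\begin{lemma}\label{cr}
Let~$\bar L>0$, let~$V\in C^2(\R^d)$ satisfy~$D^2V\leq\bar LI_d$ and let~$f\not\equiv0$ be Lipschitz with compact support. Let~$A$ be the covariance matrix of the probability measure~$\nu\propto f^2e^{-V}$, and let~$\xi=2\nabla f/f$ on~$\{f\neq0\}$. It holds that
\begin{equation*}
\tr\big[(\bar L^{-1}I_d-A)_+^2\big]\leq\bar L^{-3}\nu(\abs\xi^2).
\end{equation*}
\end{lemma}
\begin{proof}
Fix a unit vector~$z$. On a line parallel to~$z$, with coordinate~$u=x\cdot z$, let~$p$ be the conditional density of~$\nu$ and~$\bar u$ its mean. Primes denote derivatives along the line. Since~$p'=(\xi\cdot z-V')p$ and~$\int(u-\bar u)p\,du=0$, integration by parts gives
\begin{equation*}
1=\int(u-\bar u)\big(V'(u)-V'(\bar u)-\xi\cdot z\big)p\,du\leq\int\big(\bar L(u-\bar u)^2+\abs{u-\bar u}\abs{\xi\cdot z}\big)p\,du.
\end{equation*}
The average over lines of the conditional variance is at most~$v:=z^\top Az$. Averaging and using Cauchy--Schwarz therefore yields
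\begin{equation*}
1\leq\bar Lv+\big(v\,\nu((\xi\cdot z)^2)\big)^{1/2}.
\end{equation*}
If~$v<\bar L^{-1}$, then this implies~$(\bar L^{-1}-v)^2\leq\bar L^{-3}\nu((\xi\cdot z)^2)$. The assertion follows by summing over an orthonormal eigenbasis of~$A$.
\end{proof}

\subsection{Main estimates}
For a nonempty closed set~$K$, define its \textit{clearance} by
\begin{equation*}
\Lambda(K)=\sqrt L\inf_{b\in\R^d}\E\big[\dist(b+G/\sqrt L,K)\big].
\end{equation*}
The next Theorem~\ref{order} allows this Gaussian quantity to be used for~$\mu$.

\begin{theorem}\label{order}
Assume only that~$D^2U\leq LI_d$. Let~$f$ be Lipschitz with compact support and~$\mu(f^2)=1$, and let~$b$ be the mean of~$f^2\mu$. For any convex $1$-Lipschitz~$\phi:\R^d\to\R$, it holds that
\begin{equation}\label{ordereq}
\E\big[\phi(b+G/\sqrt L)\big]\leq\mu(\phi f^2)+L^{-1}\sqrt{2\cE(f)}.
\end{equation}
\end{theorem}
\begin{remark}
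\begin{enumerate}[label=(\roman*)]
\item Taking~$\phi=\dist(\cdot,K)$ and~$f$ supported in a convex set~$K$ shows that the bottom of the Dirichlet spectrum of~$-\mathcal L$ in~$K$ is at least~$L\Lambda(K)^2/2$.
\item The limiting case~$f\equiv1$ is the counterpart, for logconvex perturbations of a Gaussian, of Harg\'e's inequality~\cite{Harge}. That case does not exclude wells of small mass, which is why the error term is needed. In the proof, the use of a Cram\'er--Rao bound along the localization and the truncation of the covariance at its Gaussian value are in the spirit of~\cite{ELS}. The last step is the classical comparison of martingales with ordered volatilities, as in~\cite{Hajek}.
\end{enumerate}
\end{remark}
\begin{proof}[Proof of Theorem~\ref{order}]
Apply Theorem~\ref{sl} to~$\nu=f^2\mu$. Then~$\nu_t\propto f^2e^{-V_t}$ with~$D^2V_t\leq(1+t)I_d$. Let
\begin{equation*}
F_t=\big((1+t)^{-1}I_d-A_t\big)_+,\qquad\hat a_t=b+\int_0^t(A_s+F_s)d\bar W_s.
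\end{equation*}
By It\^o's isometry, Lemma~\ref{cr} and~$\E[\nu_s(\abs\xi^2)]=\nu(\abs\xi^2)\leq4\cE(f)$, it holds that
\begin{equation}\label{close}
\E\abs{\hat a_t-a_t}^2=\int_0^t\E\tr(F_s^2)ds\leq4\cE(f)\int_0^\infty\frac{ds}{(1+s)^3}=2\cE(f).
\end{equation}
Let~$\Phi(t,x)=\E[\phi(x+G/\sqrt{1+t})]$. This function is smooth, is convex and $1$-Lipschitz in~$x$, and satisfies~$\partial_t\Phi=-\frac12(1+t)^{-2}\Delta\Phi$. By It\^o's formula, the drift of~$\Phi(t,\hat a_t)$ is
\begin{equation*}
\tfrac12\tr\big[D^2\Phi(t,\hat a_t)\big((A_t+F_t)^2-(1+t)^{-2}I_d\big)\big].
\end{equation*}
It is nonnegative, because all eigenvalues of the symmetric matrix~$A_t+F_t$ are at least~$(1+t)^{-1}$. The stochastic integral has a bounded integrand, since~$\nu$ has compact support. Consequently, by~\eqref{close},
\begin{equation*}
\E[\phi(b+G)]=\Phi(0,b)\leq\E[\Phi(t,\hat a_t)]\leq\E[\phi(a_t)]+\sqrt{2\cE(f)}+\sqrt{d/(1+t)}.
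\end{equation*}
Jensen's inequality gives~$\E[\phi(a_t)]\leq\nu(\phi)$, and it remains to let~$t\to\infty$.
\end{proof}

Inequality~\eqref{ordereq} controls only the average distance to~$K$. It is turned into a bound on the mass inside~$K$ by means of exponential weights, as in Agmon's estimates.

\begin{lemma}\label{form}
Assume~$D^2U\leq LI_d$. Let~$K$ be the union of nonempty closed convex sets~$K_1,\dots,K_M$ with~$\Lambda(K_i)\geq\Lambda>0$ for all~$i$. For any~$f\in H^1(\mu)$, it holds that
\begin{equation}\label{formeq}
\mu(\mathds1_Kf^2)\leq\frac{16}{L\Lambda^2}\cE(f)+\frac{18M}{\Lambda^2}e^{-\Lambda^2/24}\mu(f^2).
\end{equation}
\end{lemma}
\begin{proof}
By density,~$f$ may be taken Lipschitz with compact support. Let~$\delta_i=\dist(\cdot,K_i)$, which is convex and $1$-Lipschitz, and let
\begin{equation*}
w_i=e^{-\Lambda\delta_i/12}\big(1+\textstyle\sum_{j=1}^Me^{-\Lambda\delta_j/6}\big)^{-1/2}.
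\end{equation*}
Then~$\sum_iw_i^2\leq1$ everywhere,~$\sum_iw_i^2\geq1/2$ on~$K$ and~$\abs{\nabla w_i}\leq\Lambda w_i/6$ a.e. Apply Theorem~\ref{order} to~$\phi=\delta_i$ and the normalization of~$w_if$. With norms in~$L^2(\mu)$, this gives
\begin{align*}
\mu\big((\Lambda-\delta_i)w_i^2f^2\big)&\leq\sqrt2\|w_if\|\|\nabla(w_if)\|\\
&\leq\tfrac\Lambda4\|w_if\|^2+\sqrt2\|w_if\|\|w_i\nabla f\|\leq\tfrac\Lambda2\|w_if\|^2+\tfrac2\Lambda\|w_i\nabla f\|^2.
\end{align*}
Moreover, it holds that
\begin{equation*}
(\delta_i-\Lambda/4)w_i^2\leq\sup_{u\in\R}\,(u-\Lambda/4)e^{-\Lambda u/6}=\frac6{e\Lambda}e^{-\Lambda^2/24}.
\end{equation*}
Combining the two displays yields
\begin{equation*}
\frac\Lambda4\mu(w_i^2f^2)\leq\frac2\Lambda\|w_i\nabla f\|^2+\frac6{e\Lambda}e^{-\Lambda^2/24}\mu(f^2).
\end{equation*}
Summing over~$i$ and using~$48/e\leq18$ gives~\eqref{formeq}.
\end{proof}

\begin{theorem}\label{gapthm}
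Assume~\eqref{set}, where~$K$ is the union of~$M$ nonempty closed convex sets, each with clearance at least~$\Lambda\geq6$. It holds that
\begin{equation*}
\gap(\mu)\geq m-MLe^{-\Lambda^2/24}.
\end{equation*}
\end{theorem}
\begin{proof}
The negative curvature is absorbed into the Hessian term of Bochner's formula. This step is classical, see e.g.~\cite{CFG,ER,Helffer}. For~$g\in C_c^\infty$, by~$D^2U\geq(m-2\cdot\mathds1_K)I_d$, it holds that
\begin{align*}
\mu((\mathcal Lg)^2)&=\textstyle\sum_j\cE(\partial_jg)+\mu(\nabla g^\top D^2U\nabla g)\\
&\geq m\cE(g)+\textstyle\sum_j\big[\cE(\partial_jg)-2\mu(\mathds1_K(\partial_jg)^2)\big].
\end{align*}
By Lemma~\ref{form} and~$\Lambda^2\geq36$, the right-hand side is at least~$(m-Me^{-\Lambda^2/24})\cE(g)$. Finally, an inequality~$\mu((\mathcal Lg)^2)\geq\lambda\cE(g)$ for all~$g\in C_c^\infty$ implies~$\gap(\mu)\geq\lambda$, see~\cite[Proposition~4.8.3]{BGL}.
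\end{proof}

\subsection{Application below the threshold}
From here until Section~\ref{examples}, the set~$K$ is closed and convex with inradius~$r\in(0,\infty)$, and~$\epsilon\in(0,1/2]$.

\begin{corollary}\label{subc}
If~$\sqrt L\sigma(K)\leq1-\epsilon$, then~$\Lambda(K)\geq\epsilon\sqrt Lr/2$. If in addition~\eqref{set} holds and~$\epsilon^2Lr^2\geq144$, then~$\gap(\mu)\geq m-Le^{-\epsilon^2Lr^2/96}$.
\end{corollary}
\begin{proof}
Since~$(1+\epsilon)^{-1}>\sigma(K)$, every translate of~$(1+\epsilon)K$ has standard Gaussian measure less than~$1/2$. If~$B_{r'}(x_0)\subset K$, then by convexity
\begin{equation*}
(1+\epsilon)K=K+\epsilon K\supset K+B_{\epsilon r'}+\epsilon x_0.
\end{equation*}
Hence~$\PP(\dist(b+G,K)>\epsilon r')\geq1/2$ for every~$b$. Letting~$r'\to r$ gives the first assertion, and the second follows from Theorem~\ref{gapthm}.
\end{proof}

\section{Intractability}\label{intr}
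As in~\cite{Chak,HZ,LRG}, the lower bounds are obtained by hiding a mode in an unknown direction. In order to reach the threshold, the hidden mode has to be created with almost no spare curvature from above, and it has to be cut off inside an arbitrary convex set. This is done with a ridge that rises quickly and descends slowly.

Let~$L=1$ and assume~$\sigma(K)\geq1+\epsilon$ and~$\kappa\geq1+\epsilon$. Let
\begin{equation*}
a=1-\epsilon/2\geq\max(m,3/4),\qquad U_0(x)=a\abs x^2/2,\qquad\gamma=N(0,a^{-1}I_d).
\end{equation*}
Choose~$\sigma\geq1+0.9\epsilon$ and~$b$ with~$\PP(b+\sigma G\in K)\geq1/2$, and let~$\alpha=(\sigma\sqrt a)^{-1}$. The set~$K_0=\alpha(K-b)$ satisfies~$\gamma(K_0)\geq1/2$. From~$\sqrt a\geq1-0.3\epsilon$, it follows that~$1-\alpha>\epsilon/3$. Therefore~$K=\alpha K+(1-\alpha)K$ contains~$x^*+K_0+B_{\epsilon r/3}$ for some~$x^*$. Coordinates are chosen so that~$x^*=0$. Let~$\hat K=K_0\cap B_{4\sqrt d}$, which satisfies~$\gamma(\hat K)\geq5/12$ by Markov's inequality.

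Fix~$\tau\in(0,\epsilon r/3]$. There is a smooth~$\chi:\R^d\to[0,1]$, equal to~$1$ on~$\hat K+B_{\tau/3}$ and supported in~$\hat K+B_\tau\subset K$, such that
\begin{equation}\label{chi}
\abs{\nabla\chi}\leq C/\tau,\qquad\abs{D^2\chi}\leq C/\tau^2.
\end{equation}
Indeed, since~$\hat K$ is convex,~$\dist(\cdot,\hat K)^2/2$ has a $1$-Lipschitz gradient of norm~$\dist(\cdot,\hat K)$. It suffices to mollify~$H(\dist(\cdot,\hat K)^2/\tau^2)$ at scale~$\tau/6$, where~$H:\R\to[0,1]$ is a fixed smooth function equal to~$1$ on~$(-\infty,1/4]$ and to~$0$ on~$[1/2,\infty)$.

Let~$g_0\in C^1(\R)$ vanish on~$(-\infty,3/2]$ and let its second derivative then equal~$3/2$,~$-\epsilon/4$ and~$3/2$ on consecutive intervals of lengths~$21/2$,~$126/\epsilon$ and~$21/2$, and~$0$ afterwards. Its slope goes from~$0$ to~$63/4$, then to~$-63/4$ and back to~$0$, so by symmetry~$g_0$ is nonnegative with compact support. Let~$g$ be the convolution of~$g_0$ with an even mollifier supported in~$[-1/2,1/2]$. Then~$g=0$ on~$(-\infty,1]$ and
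\begin{equation}\label{gb}
0\leq g\leq C/\epsilon,\qquad\abs{g'}\leq16,\qquad-\epsilon/4\leq g''\leq3/2.
\end{equation}
By Jensen's inequality, it also holds that
\begin{equation}\label{gl}
g(u)\geq\tfrac34(u-\tfrac32)^2\geq u^2/2+1\qquad\forall u\in[10,11].
\end{equation}
Let~$s=c_0\epsilon\tau$, where the absolute constant~$c_0\in(0,1/18]$ is fixed in Lemma~\ref{hess}. For a unit vector~$z$, define
\begin{equation*}
U_z(x)=U_0(x)-s^2\chi(x)g(x\cdot z/s),\qquad S_z=\{x\in\hat K+B_\tau:x\cdot z\geq s\},
\end{equation*}
and let~$\mu_z\propto e^{-U_z}$. The set~$S_z$ is closed, it does not contain~$0$, and~$U_z=U_0$ on its complement. The next two lemmata show that~$S_z$ carries most of the mass and that~$U_z$ is admissible.

\begin{lemma}\label{mass}
If~$s\geq3$, then~$\mu_z(S_z)\geq9/10$.
\end{lemma}
\begin{proof}
Write~$x=uz+y$ with~$y\perp z$. Let~$\mathcal Y$ be the set of~$y$ such that~$uz+y\in\hat K$ for some~$\abs u\leq s$. By Chebyshev's inequality,~$\gamma(y\in\mathcal Y)\geq5/12-(as^2)^{-1}\geq1/4$. If~$y\in\mathcal Y$ and~$u\in[10s,11s]$, then~$\dist(x,\hat K)\leq12s\leq\tau/3$, so that~$\chi(x)=1$ and~$x\in S_z$. Since~$u,y$ are independent under~$\gamma$, inequality~\eqref{gl} gives
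\begin{equation*}
\int_{S_z}e^{U_0-U_z}d\gamma\geq\frac14\sqrt{\frac a{2\pi}}\int_{10s}^{11s}e^{(1-a)u^2/2+s^2}du\geq\frac{se^{s^2}}{12}\geq9.
\end{equation*}
The same integral over the complement of~$S_z$ is at most~$1$.
\end{proof}

\begin{lemma}\label{hess}
If~$c_0$ is small enough, then~$U_z$ satisfies~\eqref{set} for every unit vector~$z$.
\end{lemma}
\begin{proof}
Outside~$K$, the Hessian is~$aI_d\geq mI_d$. By~\eqref{chi} and~\eqref{gb}, it holds everywhere that
\begin{equation*}
\abs{D^2U_z-aI_d+\chi g''zz^\top}\leq2s\abs{\nabla\chi}\abs{g'}+s^2\abs{D^2\chi}g\leq C(c_0+c_0^2)\epsilon,
\end{equation*}
where~$g$ and its derivatives are evaluated at~$x\cdot z/s$. Choose~$c_0$ so that the right-hand side is at most~$\epsilon/4$. The eigenvalues of~$D^2U_z$ then lie between~$a-3/2-\epsilon/4\geq-1$ and~$a+\epsilon/2=1$.
\end{proof}

In the following Theorem~\ref{comp}, which is stated for general~$L$, an algorithm may be randomized and adaptive. It is given~$K,L,m$ and a point~$x^*$ with~$\nabla U(x^*)=0$. Each evaluation returns~$U$ and all of its derivatives at a chosen point.

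\begin{theorem}\label{comp}
Assume~$\sqrt L\sigma(K)\geq1+\epsilon$ and~$\kappa\geq1+\epsilon$.
\begin{enumerate}[label=(\roman*)]
\item\label{c1} There is a smooth~$U$ satisfying~\eqref{set} such that~$\gap(\mu)\leq CLe^{-c\epsilon^4Lr^2}$.
\item\label{c2} Suppose an algorithm uses at most~$N$ evaluations and, for every smooth~$U$ satisfying~\eqref{set}, outputs a point whose law is within~$1/2$ of~$\mu$ in total variation. It holds that
\begin{equation*}
N+1\geq\tfrac25\exp\big(c\epsilon^4\min(Lr^2,d)\big).
\end{equation*}
\end{enumerate}
\end{theorem}
\begin{remark}
If~$K=-K$, then~$b=0$ is admissible by Anderson's inequality, and inscribed balls may be centred at the origin. No translation is then needed, so the counterexamples also satisfy the normalization~$\nabla U(0)=0$ of~\cite{Chak}.
\end{remark}
\begin{proof}[Proof of Theorem~\ref{comp}]
For~\ref{c1}, take~$\tau=\epsilon r/3$, so that~$s=c_0\epsilon^2r/3$. If~$s<3$, then~$U_0$ has gap~$a\leq5e^{-s^2/6}$. Otherwise, fix any~$z$ and let~$f(x)=\min(1,(s-x\cdot z)_+)$. Since~$f$ vanishes on~$S_z$, Lemma~\ref{mass} and Cauchy--Schwarz give~$\Var_{\mu_z}(f)\geq\frac9{10}\mu_z(f^2)$. On~$\{x\cdot z<s\}$, the measure~$\mu_z$ is a multiple of~$\gamma$, and~$\gamma(f^2)\geq1/2$. Therefore
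\begin{equation*}
\gap(\mu_z)\leq\frac{10}9\cdot\frac{\gamma(x\cdot z\geq s-1)}{1/2}\leq3e^{-a(s-1)^2/2}\leq3e^{-s^2/6}.
\end{equation*}

For~\ref{c2}, take~$\tau=\epsilon\min(r,\sqrt d)/3$. It suffices to show~$N+1\geq\frac25e^{s^2/50}$, which is trivial if~$s<3$. Let~$s\geq3$ and let~$z$ be uniform on the unit sphere. Since~$S_z\subset B_{5\sqrt d}$, the cap estimate~$\PP(z_1\geq u)\leq e^{-du^2/2}$ from~\cite[Lemma~2.2]{Ball} gives
\begin{equation*}
\PP(x\in S_z)\leq e^{-s^2/50}\qquad\forall x\in\R^d.
\end{equation*}
Run the algorithm on~$U_0$, with its randomness independent of~$z$. With probability at least~$1-(N+1)e^{-s^2/50}$, the evaluation points and the output all avoid~$S_z$. On this event, the run on~$U_z$ with the same randomness is identical. Hence there is a~$z$ for which the output on~$U_z$ lies in~$S_z$ with probability at most~$(N+1)e^{-s^2/50}$. By Lemmata~\ref{mass} and~\ref{hess}, this probability is at least~$9/10-1/2$.
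\end{proof}

\section{Sampling guarantees for the target distribution}\label{impl}
In this section, the estimates of Section~\ref{gapsec} are strengthened to log-Sobolev inequalities, from which guarantees for a standard algorithm follow. As in~\cite{AS}, a defective inequality is proved first and then tightened. The tightening is~\cite[Proposition~5.1.3]{BGL}: if~$\Ent(f^2)\leq A\cE(f)+B\mu(f^2)$ for all~$f$, then
\begin{equation}\label{roth}
\CLS(\mu)\leq A+(B+2)/\gap(\mu).
\end{equation}
The next Proposition~\ref{inrad} is valid on both sides of the threshold. It rests on the observation that any segment in~$K$ can be moved out of~$K$ by a translation of length about~$2r$.

\begin{prop}\label{inrad}
Assume~\eqref{set}. For all~$x,y\in\R^d$ and bounded Lipschitz~$f$, it holds that
\begin{align}
(\nabla U(y)-\nabla U(x))\cdot(y-x)&\geq m\abs{y-x}^2-4Lr\abs{y-x},\label{mono}\\
L\Ent(f^2)&\leq4\kappa\cE(f)+16\kappa L^2r^2\mu(f^2).\label{defe}
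\end{align}
Moreover,~$\gap(\mu)\geq\frac m2e^{-8\kappa Lr^2}$ and~$L\CLS(\mu)\leq8\kappa e^{12\kappa Lr^2}$.
\end{prop}
\begin{proof}
By~\eqref{set1}, the parts of~$[x,y]$ outside~$K$ cause no loss in~\eqref{mono}. Since~$[x,y]\cap K$ is a segment, it suffices to treat~$x,y\in K$. Let~$\bar x=(x+y)/2$ and~$r'>r$. Some point of~$B_{r'}(\bar x)$ is not in~$K$, so by separation there is a unit vector~$n$ with~$n\cdot(w-\bar x)<r'$ for all~$w\in K$. By symmetry of the segment about~$\bar x$, it holds that~$n\cdot(w-\bar x)>-r'$ for~$w\in[x,y]$. Hence~$[x,y]+2r'n$ is disjoint from~$K$, and~$U$ is $m$-strongly convex along it. Translating back changes the gradient at each endpoint by at most~$2r'$. Letting~$r'\to r$ proves~\eqref{mono}. By integration,
\begin{equation}\label{breg}
U(x+v)-U(x)-\nabla U(x)\cdot v\geq m\abs v^2/2-4r\abs v\qquad\forall x,v\in\R^d,
\end{equation}
and in particular~$\mu$ has Gaussian tails.

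For~\eqref{defe}, the transport argument of~\cite{CE} is followed. It may be assumed that~$f$ has compact support and~$\nu=f^2\mu$ is a probability measure. Let~$x\mapsto x+v(x)$ be the Brenier map from~$\nu$ to~$\mu$. Identifying measures with their densities, displacement convexity of the entropy (see~\cite[Section~10.1.1 and Theorem~10.4.6]{AGS}) gives
\begin{equation*}
\textstyle\int\mu\ln\mu\geq\int\nu\ln\nu+\nu(v\cdot\nabla\ln\nu).
\end{equation*}
Let~$\xi=2\nabla f/f=\nabla\ln\nu+\nabla U$. Together with~\eqref{breg}, this yields
\begin{equation*}
\Ent(f^2)\leq\nu\big(-\xi\cdot v+4r\abs v-m\abs v^2/2\big)\leq\tfrac\kappa2\nu\big((\abs\xi+4r)^2\big)\leq4\kappa\cE(f)+16\kappa r^2.
\end{equation*}

For the gap, reflection coupling~\cite{CW,Eberle} is used. By~\eqref{mono}, until two coupled Langevin diffusions meet, their distance~$u_t$ has drift at most~$4r-mu_t$ and quadratic variation~$8dt$. Let~$\psi(0)=0$ and~$\psi'(u)=e^{-r\min(u,8\kappa r)}$, so that~$e^{-8\kappa r^2}u\leq\psi(u)\leq u$. Considering~$u<8\kappa r$ and~$u>8\kappa r$ separately gives
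\begin{equation*}
4\psi''(u)+(4r-mu)\psi'(u)\leq-\tfrac m2u\psi'(u)\leq-\lambda\psi(u),\qquad\lambda:=\tfrac m2e^{-8\kappa r^2}.
\end{equation*}
Thus~$\E\psi(u_t)\leq e^{-\lambda t}\psi(u_0)$. For every Lipschitz~$f$, the Lipschitz constant of~$P_tf$ is then~$O(e^{-\lambda t})$, and so~$\Var_\mu(P_tf)=O(e^{-2\lambda t})$. The spectral theorem implies~$\gap(\mu)\geq\lambda$. Finally,~\eqref{roth} and~\eqref{defe} give~$\CLS(\mu)\leq8\kappa(1+4\kappa r^2)e^{8\kappa r^2}\leq8\kappa e^{12\kappa r^2}$.
\end{proof}

The defect in~\eqref{defe} is large when~$r$ is large. Below the threshold, the clearance is then proportionally large, and the two effects cancel.

\begin{theorem}\label{lsi}
Assume~\eqref{set} and~$\sqrt L\sigma(K)\leq1-\epsilon$. It holds that~$L\CLS(\mu)\leq(e\kappa)^{C\kappa/\epsilon^2}$.
\end{theorem}
\begin{proof}
Let~$\Lambda=\epsilon r/2$, so that~$\Lambda(K)\geq\Lambda$ by Corollary~\ref{subc}. If~$\Lambda^2<128\ln(e\kappa)$, then the assertion follows from Proposition~\ref{inrad}. Assume otherwise. Then~$e^{-\Lambda^2/24}\leq m/2$, and~$\gap(\mu)\geq m/2$ by Theorem~\ref{gapthm}. Set
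\begin{equation*}
p=\Lambda^2/64\geq2,\qquad N=4e^{32\kappa r^2},\qquad Q_0=\kappa N^{1/p}\leq2\kappa e^{8192\kappa/\epsilon^2}.
\end{equation*}
Densities bounded by~$N$ are treated by the semigroup, and the remainder by~\eqref{defe}.

Let~$\rho=m-2\cdot\mathds1_K$. By Lemma~\ref{form}, it holds that~$\mu(-2p\rho f^2)-\cE(f)\leq-pm\,\mu(f^2)$ for all~$f\in H^1(\mu)$. The spectrum of~$\mathcal L-2p\rho$ therefore lies in~$(-\infty,-pm]$. By the Feynman--Kac formula, the stationary diffusion satisfies
\begin{equation}\label{fk}
\E_\mu\big[e^{-2p\int_0^t\rho(X_s)ds}\big]\leq e^{-pmt}.
\end{equation}
For Lipschitz~$h$ bounded above and away from zero, denote~$J(h)=\abs{\nabla h}^2/h$ and~$I(h)=\mu(J(h))$. Since~$D^2U\geq\rho I_d$, the derivative of~$X_t$ in its initial point has norm at most~$e^{-\int_0^t\rho(X_s)ds}$. By Cauchy--Schwarz,
\begin{equation*}
J(P_th)(x)\leq\E_x\big[e^{-2\int_0^t\rho(X_s)ds}J(h)(X_t)\big].
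\end{equation*}
The same holds with~$-1$ in place of~$\rho$. Integrating against~$\mu$, and using H\"older's inequality with~\eqref{fk}, gives
\begin{equation}\label{fish}
I(P_th)\leq e^{2t}I(h),\qquad I(P_th)\leq e^{-mt}\|J(h)\|_\infty^{1/p}I(h)^{1-1/p}.
\end{equation}
Suppose~$h\leq N$. The reverse local log-Sobolev inequality under~$D^2U\geq-I_d$, see~\cite[Theorem~5.5.2]{BGL}, is the first inequality in
\begin{equation*}
\tfrac12(1-e^{-2})J(P_1h)\leq P_1(h\ln h)-P_1h\ln P_1h\leq P_1h\ln(N/P_1h)\leq N/e.
\end{equation*}
Hence~$J(P_1h)\leq N$. In the identity~$\Ent(h)=\int_0^\infty I(P_th)dt$, use the first bound in~\eqref{fish} for~$t\leq1$, and the second, applied to~$P_1h$, for~$t\geq1$. With~$u^{1-1/p}\leq1+u$, this yields
\begin{equation}\label{bdd}
\Ent(h)\leq4I(h)+Q_0\big(1+e^2I(h)\big).
\end{equation}

Now let~$f$ be Lipschitz, bounded above and away from zero, with~$\mu(f^2)=1$. Let~$h=\min(f^2,N)$ and~$k=(2f-\sqrt N)_+$. Since~$k\geq f\geq1$ on~$\{f^2>N\}$, it holds pointwise that~$f^2\ln f^2\leq h\ln h+k^2\ln k^2+1/e$. By~$\mu(h)\leq1$ and~$\mu(k^2)\leq4$, it follows that
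\begin{equation}\label{split}
\Ent(f^2)\leq\Ent(h)+\Ent(k^2)+6.
\end{equation}
Markov's inequality gives~$\mu(k>0)\leq4/N$, so that~$\Ent(k^2)\geq32\kappa r^2\mu(k^2)$ by Jensen's inequality. The defect in~\eqref{defe} for~$k$ is thus at most half of the left-hand side, and~$\Ent(k^2)\leq8\kappa\cE(k)\leq32\kappa\cE(f)$. Inserting this,~\eqref{bdd} and~$I(h)\leq4\cE(f)$ into~\eqref{split} gives
\begin{equation*}
\Ent(f^2)\leq78Q_0\cE(f)+7Q_0\mu(f^2).
\end{equation*}
This extends to all bounded Lipschitz~$f$ by homogeneity and approximation. By~\eqref{roth}, it holds that~$\CLS(\mu)\leq96\kappa Q_0$, which implies the assertion.
\end{proof}

\begin{corollary}\label{ula}
Assume~\eqref{set} and let~$x^*$ satisfy~$\nabla U(x^*)=0$. Let~$Q$ be any applicable value among
\begin{equation*}
Q=\begin{cases}
(e\kappa)^{C\kappa/\epsilon^2}&\textrm{if }\sqrt L\sigma(K)\leq1-\epsilon,\\
40\kappa^2d&\textrm{if }\Lambda(K)^2\geq36\ln(e\kappa),\\
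8\kappa e^{12\kappa Lr^2}&\textrm{in all cases}.
\end{cases}
\end{equation*}
For any~$\delta\in(0,1]$, the unadjusted Langevin algorithm with step size~$\delta/(8LQd)$, started from~$N(x^*,L^{-1}I_d)$, has relative entropy at most~$\delta$ with respect to~$\mu$ after~$\lceil4Q^2d\delta^{-1}\ln(2Qd/\delta)\rceil$ steps.
\end{corollary}
\begin{remark}
Fix~$\kappa>1$ and let~$K_d\subset\R^d$ be convex sets as above with~$\sqrt L\sigma(K_d)\to t\in[0,\infty]\setminus\{1\}$. By Corollary~\ref{ula} and Theorem~\ref{comp}, the targets satisfying~\eqref{set} can be sampled with a number of evaluations polynomial in~$d$ if and only if~$t<1$ or~$Lr(K_d)^2=O(\ln d)$.
\end{remark}
\begin{proof}[Proof of Corollary~\ref{ula}]
In the first and third cases,~$\CLS(\mu)\leq Q$ has been shown. In the second,~$\gap(\mu)\geq m/2$ by Theorem~\ref{gapthm}. Moreover~$r\leq\sqrt d$, since otherwise~$\Lambda(K)\leq\E(\abs G-\sqrt d)_+\leq\Var(\abs G)^{1/2}\leq1$. Then~\eqref{roth} and~\eqref{defe} give~$\CLS(\mu)\leq8\kappa(1+4\kappa d)\leq Q$.

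By~\cite[Theorem~1]{VW}, if~$\CLS(\mu)\leq Q$,~$\abs{D^2U}\leq1$ and the step size is~$\eta\leq1/(2Q)$, then the relative entropy~$H_j$ after~$j$ steps satisfies~$H_j\leq e^{-2\eta j/Q}H_0+4\eta Qd$. The initial relative Fisher information is~$\E\abs{\nabla U(x^*+G)-G}^2\leq4d$, so that~$H_0\leq Qd$ by the log-Sobolev inequality. The assertion follows by substitution.
\end{proof}

\section{Examples}\label{examples}
\subsection{Balls of norms and seminorms}
Let~$K=\{x:\|x\|\leq R\}$ for a nonzero seminorm~$\|\cdot\|$, and let~$\ell=\max_{\abs x=1}\|x\|$. By Anderson's inequality and~$\dist(x,K)\geq(\|x\|-R)/\ell$, it holds that
\begin{equation}\label{norm}
\sigma(K)=\frac R{\operatorname{median}\|G\|},\qquad r(K)=\frac R\ell,\qquad\Lambda(K)\geq\frac{\E\|G\|-\sqrt LR}\ell.
\end{equation}
The critical value of~$\sqrt LR$ is therefore the median of~$\|G\|$. At this value, the exponent~$Lr^2$ in~\eqref{sum1} and~\eqref{sum2} equals~$(\operatorname{median}\|G\|/\ell)^2$, which is the Dvoretzky dimension of the norm up to constants. It is this dimension, and not~$d$, that measures the strength of the blessing. Standard asymptotics give the following table, in which~$d,n,k\to\infty$.
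\begin{center}
\begin{tabular}{lcc}
$\|x\|$ & critical $\sqrt LR$ & order of $Lr^2$\\\hline
$\ell^1$ norm & $\sqrt{2/\pi}\,d$ & $d$\\
$\ell^p$ norm, $2\leq p<\infty$ fixed & $(d\,\E\abs{G_1}^p)^{1/p}$ & $d^{2/p}$\\
$\ell^\infty$ norm & $\sqrt{2\ln d}$ & $\ln d$\\
operator norm on $\R^{n\times n}$ & $2\sqrt n$ & $n$\\
$\abs{(x_1,\dots,x_k)}$ & $\sqrt k$ & $k$
\end{tabular}
\end{center}
For a cube with~$\sqrt LR=t\sqrt{2\ln d}$ and fixed~$\kappa>1$, the worst relaxation time is bounded if~$t<1$ and is of order~$d^{\Theta(1)}$ if~$t>1$. In both cases, for large~$d$, the cube has larger diameter and larger volume than the Euclidean ball of radius~$2\sqrt{d/L}$, for which the problem is exponentially hard.

\subsection{Euclidean balls and their unions}
For a Euclidean ball of radius~$R$,~\eqref{norm} gives~$\Lambda\geq\sqrt{d-1}-\sqrt LR$. For fixed~$\epsilon$, Theorem~\ref{gapthm} thus allows~$U$ to be nonconvex on~$e^{\epsilon^2d/25}$ balls of radius~$(1-\epsilon)\sqrt{d/L}$ with arbitrary centres, with~$\gap(\mu)\geq m-o(L)$ as~$d\to\infty$.

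It also follows that~$\gap(\mu)\geq m/6$ on the whole of the region~\eqref{chak}, so that the targets flattened in~\cite{Chak} under that condition are never metastable. Indeed, if~$d-1\geq41\kappa$, then~$\Lambda^2\geq0.9(d-1)\geq36\kappa$ and Theorem~\ref{gapthm} gives~$\gap(\mu)\geq3m/4$. Otherwise~$8\kappa LR^2\leq328\kappa^2/(49(1+\kappa)^3)\leq1$, and Proposition~\ref{inrad} gives~$\gap(\mu)\geq m/(2e)$.

\subsection{A nonconvex exceptional set}\label{noncvx}
The last example shows that a large clearance is not sufficient without convexity.

\begin{prop}
For~$L=1$,~$m=1/2$ and all large~$d$, there are a closed set~$K\subset\R^d$ with~$\Lambda(K)\geq c\sqrt d$ and a smooth~$U$ satisfying~\eqref{set} such that~$\gap(\mu)\leq3e^{-cd}$.
\end{prop}
\begin{proof}
Fix a smooth, non-analytic~$V:\R\to\R$ with~$1/2\leq V''\leq3/4$, and let~$\omega\propto e^{-V}$ be a probability measure. Convolutions of~$N(0,1)$ with subprobability measures have analytic densities and form a vaguely compact convex set, which does not contain~$\omega$. By Hahn--Banach separation, approximation and scaling, there is~$\phi\in C_c^\infty(\R)$ with~$\omega(\phi)=\beta+3$, where~$\beta=\sup_b\E\phi(b+G_1)$. Let
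\begin{equation*}
\Psi(x)=\frac1{d-1}\sum_{i=2}^d\phi(x_i)-\beta,\qquad K=\{\Psi\geq1\}.
\end{equation*}
Then~$\abs{\nabla\Psi}\leq C/\sqrt d$ and~$\abs{D^2\Psi}\leq C/d$. Hence~$\dist(\cdot,K)\geq c\sqrt d(1-\Psi)$, and~$\E\Psi(b+G)\leq0$ for all~$b$ implies~$\Lambda(K)\geq c\sqrt d$.

Let~$\chi$ be a fixed smooth $[0,1]$-valued function of~$\Psi$, equal to~$0$ for~$\Psi\leq1$ and to~$1$ for~$\Psi\geq2$. It satisfies~\eqref{chi} with~$\tau=\sqrt d$. With~$g$ as in Section~\ref{intr} for~$\epsilon=1/2$, let
\begin{equation*}
U(x)=\tfrac38x_1^2+\textstyle\sum_{i\geq2}V(x_i)-s^2\chi(x)g(x_1/s).
\end{equation*}
If~$s$ is a small enough multiple of~$\sqrt d$, then the computation in Lemma~\ref{hess} gives~\eqref{set}. By the law of large numbers,~$\omega^{\otimes(d-1)}(\chi=1)\geq1/4$ for large~$d$. The integral estimate in Lemma~\ref{mass} and the proof of Theorem~\ref{comp}\ref{c1} now apply with~$z$ the first basis vector,~$\mathcal Y=\{\chi=1\}$,~$S_z=\{x_1\geq s\}$ and~$\gamma$ replaced by~$N(0,4/3)\otimes\omega^{\otimes(d-1)}$. They give~$\gap(\mu)\leq3e^{-s^2/6}$.
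\end{proof}

\end{document}
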